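\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\begin{document}

\title{Capacity Regions for Classes of Three-Receiver Broadcast Channels with Side Information and One Uninformed Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The converses of Bahrami and Hodtani for multilevel and less noisy broadcast channels (BCs) with non-causal side information (SI) give the SI to every receiver. We ask what happens when the last receiver does not have it. Channels are discrete memoryless, the SI is i.i.d.\ and known to the transmitter and the other receivers, and channels are compared state by state. First, we find the capacity region with three degraded message sets when receiver 1 is less noisy than receivers 2 and 3 and at least one of these is a degraded version of receiver 1. Receivers 2 and 3 need not be comparable. This settles every $2$-receiver BC with a common message and a private message for the informed receiver. Second, we give a one-auxiliary capacity formula for multilevel BCs in which receiver 1 is less noisy than receiver 3. Third, we show by a counterexample that degradedness cannot be weakened to the less noisy order in either result, although it can in the second when all receivers are informed. Fourth, we find the capacity region of less noisy BCs with three receivers and at least one degraded pair, and with any number of receivers and at most one non-degraded link.
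\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} broadcast channel was introduced by Cover \cite{cover}. With two receivers, superposition coding is optimal for degraded channels \cite{bergmans,gallager}, for less noisy and more capable channels \cite{km1,elgamal}, and for degraded message sets \cite{km2}. With three receivers less is known. Nair and El Gamal \cite{ne} solved the multilevel BC (MBC) of \cite{bzt}. Nair and Wang \cite{nw} solved the $3$-receiver less noisy BC, and also longer less noisy chains that can be interleaved with a degraded chain of virtual receivers. On the other hand, two-letter codes beat superposition coding in another $3$-receiver problem \cite{ny}, and Marton's inner bound was recently shown to be suboptimal \cite{hll}.

Gel'fand and Pinsker \cite{gp} found the single-user capacity with non-causal SI at the transmitter. Call a receiver \emph{informed} if it also knows the SI. Steinberg \cite{steinberg} solved the $2$-receiver degraded BC in which only the stronger receiver is informed. The more capable BC was solved in \cite{fm} with both receivers informed. Channels with a deterministic output were treated in \cite{fm,lw}.

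Hajizadeh and Hodtani \cite{hh} and Bahrami and Hodtani \cite{bh} added SI to the two $3$-receiver classes above. They obtained bounds for the MBC, and the capacity region of the less noisy BC with all receivers informed. When all receivers are informed, however, non-causal SI is worth no more than causal SI \cite{lnw}, so Gel'fand--Pinsker coding is not needed. It becomes relevant once a receiver is uninformed. For an uninformed third receiver and informed first and second receivers, the closest result we know is \cite[Proposition 3.4]{hh}, where all three outputs are deterministic. This is the case studied here.

\textbf{Our results:}
\begin{itemize}
\item First, we obtain the capacity region with three degraded message sets when receiver 1 is less noisy than the other two and at least one of them is a degraded version of it (Theorem 1). Corollaries extend \cite{km2} to an uninformed common receiver, and extend Steinberg's theorem to more capable channels.
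\item Second, we obtain the capacity region of the MBC when receiver 1 is less noisy than receiver 3 (Theorem 2).
\item Third, we show that both formulas can fail if receiver 1 is only less noisy than the other two (Theorem 3). For the second formula, the failure occurs only because receiver 3 is uninformed.
\item Fourth, we obtain the capacity region of less noisy chains with a degraded head and a suitably interleaved tail (Theorem 4). For three receivers, any one degraded pair suffices. Without SI, the class strictly contains that of \cite{nw}.
\end{itemize}
Two cases remain open in general: the $3$-receiver less noisy chain with no degraded pair, and the MBC in which receiver 1 is not less noisy than receiver 3.

The converses use the replacement lemma of \cite{nw} and a virtual receiver, in the spirit of \cite{nw,gn}. Our virtual receiver sees the state and an erased copy of receiver 2, and its erasure probability is chosen by a connectedness argument. Comparing one-letter and two-letter expressions to obtain a counterexample is the method of \cite{ny}.

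\textbf{Notation:} Logarithms are natural. We write $X_i^j=(X_i,\dots,X_j)$, $X^j=X_1^j$ and $S^{\setminus i}=(S^{i-1},S_{i+1}^n)$. In converses, $Q$ is uniform on $\{1,\dots,n\}$ and independent of everything else, $(X,S,Y_k)=(X_Q,S_Q,Y_{kQ})$, and $\epsilon_n\to0$ is the term from Fano's inequality.

\textbf{Paper Organization:} Section II contains definitions and lemmas. Section III proves the main capacity theorem. Section IV treats the MBC and the counterexample, Section V treats less noisy chains, and Section VI concludes.

\section{Basic Definitions and Preliminaries}
\subsection{Definitions}
\textbf{Definition 1}: A $J$-receiver BC with SI is a memoryless channel $p(y_1,\dots,y_J|x,s)$ on finite alphabets, with i.i.d.\ states of law $p(s)>0$. The messages $M_1,\dots,M_J$ are uniform and independent of each other and of $S^n$. The input $X^n$ is a function of the messages and $S^n$. As in \cite{bh}, receiver $k$ must decode $M_{\ge k}=(M_k,\dots,M_J)$. Unless stated otherwise, receiver $k<J$ observes $(Y_k^n,S^n)$ and receiver $J$ observes only $Y_J^n$. The capacity region is the closure of the set of rate vectors achievable with vanishing average error probability. It depends only on the marginals $p(y_k|x,s)$.

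\textbf{Definition 2}: An output $Y$ is \emph{less noisy} than $Z$, written $Y\succeq Z$, if $I(U;Y|S=s)\ge I(U;Z|S=s)$ for all $s$ and all $p(u,x|s)$. The output $Z$ is a \emph{degraded version} of $Y$ if
\[
p(z|x,s)=\sum_y p(y|x,s)\,q(z|y,s)
\]
for some $q$. This implies $Y\succeq Z$. It also lets us append $Z$ to $Y$ without changing any information conditioned on $S$, and so assume that $Z$ is a function of $Y$.

\textbf{Definition 3}: Auxiliary variables are finite and conditionally independent of the outputs given $(X,S)$. They are \emph{nested} if $X$ is a function of $U_1$, each $U_{k+1}$ is a function of $U_k$, and $U_{J+1}$ is constant. For the last receiver we put
\begin{equation}\label{G}
G(U)=I(U;Y_J)-I(U;S)=I(U;Y_J|S)-I(U;S|Y_J).
\end{equation}
Partial SI at receiver $J$ can be included in $Y_J$. With full SI, $G(U)=I(U;Y_J|S)$.

\subsection{Preliminaries}
The first lemma is a conditional form of \cite[Lemma 1]{nw}.

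\begin{lemma}\label{replace}
Let $Y\succeq Z$ and $\mathcal I\subseteq\{1,\dots,n\}$. Suppose that $F$ determines $S_{\mathcal I}$, and that given $(A,F,X^n,S^n)$ the outputs at the times in $\mathcal I$ follow the memoryless channel law. Then $H(A|F,Y_{\mathcal I})\le H(A|F,Z_{\mathcal I})$.
\end{lemma}
\begin{IEEEproof}
Replace $Y_j$ by $Z_j$ for one $j\in\mathcal I$ at a time. Let $F'$ consist of $F$ and the outputs currently used at the other times in $\mathcal I$. Given $F'$, the state $S_j$ is fixed and $A\to X_j\to(Y_j,Z_j)$ is a Markov chain. Hence $I(A;Y_j|F')\ge I(A;Z_j|F')$.
\end{IEEEproof}

We use the Csisz\'ar sum identity in the form
\begin{equation}\label{tel}
H(Y^n|F)-H(Z^n|F)=\sum_{i=1}^n\big[H(Y_i|F,Z^{i-1},Y_{i+1}^n)-H(Z_i|F,Z^{i-1},Y_{i+1}^n)\big].
\end{equation}

The Gel'fand--Pinsker converse uses an auxiliary containing the future states. A sum-rate converse also needs the future outputs of the informed receiver, and adding these can decrease $G$. The next lemma finds one auxiliary that serves both purposes.

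\begin{lemma}\label{key}
Fix a code, let $M=M_J$ and $Z=Y_J$, and let $Y$ be another output. For $\theta\in[0,1]$, let $\tilde Y_i=(S_i,Y_i)$ with probability $\theta$ and $\tilde Y_i=(S_i,*)$ otherwise, using independent coins. Put $U^\theta=(Q,M,Z^{Q-1},\tilde Y_{Q+1}^n)$ and
\[
\rho=\tfrac1nI(M;Z^n),\qquad a=\tfrac1nH(Y^n|M,S^n).
\]
Then, for every $\theta$,
\begin{equation}\label{theta}
\rho+\theta a\le G(U^\theta)+\theta H(Y|U^\theta,S).
\end{equation}
Moreover, for some $\theta$ the variable $U=U^\theta$ satisfies both
\begin{equation}\label{both}
\rho\le G(U),\qquad \rho+a\le G(U)+H(Y|U,S).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For every set $\mathcal I$, the chain rule gives $H(Y_{\mathcal I}|M,S^n)\ge\sum_{i\in\mathcal I}H(Y_i|M,S^n,Y^{i-1})$. Average this over the set of unerased times, as in Shearer's inequality. With $h$ the binary entropy function,
\[
H(\tilde Y^n|M)\ge n[H(S)+h(\theta)+\theta a].
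\]
For $U_i=(M,Z^{i-1},\tilde Y_{i+1}^n)$ we have
\[
H(\tilde Y_i|U_i)=H(S_i|U_i)+h(\theta)+\theta H(Y_i|U_i,S_i).
\]
Applying (\ref{tel}) to $\tilde Y$ and $Z$ therefore gives
\[
n\theta a-H(Z^n|M)\le\sum_{i=1}^n\big[\theta H(Y_i|U_i,S_i)-I(U_i;S_i)-H(Z_i|U_i)\big].
\]
Adding $H(Z^n)\le nH(Z)$ and using the independence of $S$ and $Q$ proves (\ref{theta}).

Let $e_0(\theta)$ and $e_1(\theta)$ be the right side minus the left side in the two inequalities (\ref{both}), evaluated at $U^\theta$. They are continuous, because the alphabets are finite and the joint law is polynomial in $\theta$. Inequality (\ref{theta}) says that $(1-\theta)e_0(\theta)+\theta e_1(\theta)\ge0$. So the closed sets $\{e_0\ge0\}$ and $\{e_1\ge0\}$ cover $[0,1]$, and they contain $0$ and $1$ respectively. Since $[0,1]$ is connected, they intersect.
\end{IEEEproof}

All achievability proofs use the standard combination of superposition and Gel'fand--Pinsker coding \cite{steinberg,bh}.

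\begin{lemma}\label{code}
Let $U_1,\dots,U_J$ be nested, and let $\rho_1,\dots,\rho_J\ge0$ satisfy $\rho_J\le G(U_J)$ and
\begin{equation}\label{layers}
\rho_k+\dots+\rho_l\le I(U_k;Y_k|U_{l+1},S),\qquad k<J,\quad k\le l\le J.
\end{equation}
Then the capacity region contains every nonnegative vector with $\sum_{j\ge k}R_j\le\sum_{j\ge k}\rho_j$ for all $k$.
\end{lemma}
\begin{IEEEproof}
Multiply the $\rho_k$ by a number slightly below $1$, and take $\rho_k'$ slightly above $I(U_k;S|U_{k+1})$. For each codeword of layer $k+1$, draw $e^{n\rho_k}$ bins of $e^{n\rho'_k}$ codewords from $\prod_ip(u_{ki}|u_{k+1,i})$. Starting at layer $J$, the encoder takes from each message bin the first codeword that is typical with $s^n$ and its earlier choices. This succeeds with high probability by the covering lemma \cite{ek}. Receiver $J$ succeeds by the packing lemma, since $\rho_J=0$ or $\rho_J+\rho'_J<I(U_J;Y_J)$.

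Receiver $k<J$ knows $s^n$. It runs the encoder on each candidate $(m_k,\dots,m_J)$ and tests the resulting codeword of layer $k$ for typicality with $(y_k^n,s^n)$. Suppose that $l$ is the largest index at which a candidate is wrong, so that $\rho_l>0$. The candidate has the correct codeword in layer $l+1$. Its codeword of layer $k$ is one of at most $\exp(n\sum_{j=k}^l(\rho_j+\rho_j'))$ codewords under the wrong bins of layer $l$. Each of these is independent of $(Y_k^n,S^n)$ given the codeword of layer $l+1$. By (\ref{layers}), their rate is below $I(U_k;Y_k,S|U_{l+1})$, so the packing lemma applies.

Finally, concatenate the bits of $M_J,\dots,M_1$ and fill layers $J,\dots,1$ in this order. All of $M_{\ge k}$ then lies in layers that receiver $k$ decodes.
\end{IEEEproof}

For the examples we need a fact about channels $W$ with input $t\in\{\pm1\}$. Let $\beta$ be the posterior mean of $t$ under a uniform input. The divergence of the output law at input mean $x$ from that at mean $0$ is
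\[
D_W(x)=E[(1+\beta x)\log(1+\beta x)],\qquad D_W''(x)=E\frac{\beta^2}{1+\beta x}.
\]
If $\xi=E[t|U]$, then $I(U;W)=ED_W(\xi)-D_W(E\xi)$. Hence $W\succeq W'$ if and only if $D_W-D_{W'}$ is convex \cite{vandijk}. The binary symmetric channel (BSC) with crossover probability $(1-r)/2$ is said to have \emph{bias} $r$. For it, $D_W(x)=d(rx)$, where
\[
d(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y),\qquad y^2/2\le d(y)\le y^2 .
\]

\section{3-Receiver Broadcast Channel with an Uninformed Third Receiver}
In this section receiver 1 is stronger than the other two, which need not be comparable.

\begin{theorem}
Suppose that $Y_1\succeq Y_2$ and $Y_1\succeq Y_3$, and that at least one of $Y_2,Y_3$ is a degraded version of $Y_1$. With non-causal SI at the transmitter and at receivers 1 and 2, the capacity region is the set of nonnegative triples such that
\begin{align}
R_3&\le I(U;Y_3)-I(U;S),\nonumber\\
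R_2+R_3&\le L,\label{main}\\
R_1+R_2+R_3&\le L+I(X;Y_1|V,S),\nonumber
\end{align}
where
\[
L=\min\{I(U;Y_3)-I(U;S)+I(V;Y_2|U,S),\ I(V;Y_2|S)\},
\]
for some $p(u,v,x|s)$ with $U$ a function of $V$. With $\kappa=|\mathcal X||\mathcal S|$, it suffices to take $|\mathcal U|\le\kappa+3$ and $|\mathcal V|\le(\kappa+3)(\kappa+1)$.
\end{theorem}

\textbf{Corollary 1.1:} Consider an arbitrary $2$-receiver BC with an informed receiver $Y$ and an uninformed receiver $Z$. With a common message of rate $R_0$ and a private message of rate $R_1$ for $Y$, the capacity region is the union over $p(u,x|s)$ of
\begin{align}
R_0&\le I(U;Z)-I(U;S),\nonumber\\
R_0+R_1&\le I(U;Z)-I(U;S)+I(X;Y|U,S),\label{two}\\
R_0+R_1&\le I(X;Y|S).\nonumber
\end{align}
To see this, take $(Y_1,Y_2,Y_3)=(X,Y,Z)$ in Theorem 1 and give the first message rate zero. Receiver 1 can simulate receiver 2, so it adds no constraint, and $V=(U,X)$ is optimal.

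\textbf{Corollary 1.2:} Suppose also that $I(X;Y|S=s)\ge I(X;Z|S=s)$ for all $s$ and $p(x|s)$. Then (\ref{two}) remains the capacity region when $Y$ need not decode $M_0$.

Indeed, the first two bounds follow from (\ref{both}) and Fano's inequality, which gives $R_0\le\rho+\epsilon_n$ and $R_1\le a-H(Y|X,S)+\epsilon_n$. For the third, let $F=(M_1,S^n)$. Applying the hypothesis to each term of (\ref{tel}) gives $H(Z^n|F)-H(Y^n|F)\le n[H(Z|X,S)-H(Y|X,S)]$. Therefore
\[
n(R_0+R_1-2\epsilon_n)\le I(M_1;Y^n|S^n)+I(M_0;Z^n|F)\le nI(X;Y|S).
\]

\begin{IEEEproof}[Proof of Theorem 1]

\textbf{Achievability:} We may assume $G(U)\ge0$. Apply Lemma \ref{code} with $(U_1,U_2,U_3)=((V,X),V,U)$ and
\[
\rho_3=\min\{G(U),L\},\qquad \rho_2=L-\rho_3,\qquad \rho_1=I(X;Y_1|V,S).
\]
The conditions for receiver 2 hold by the definition of $L$. Those for receiver 1 then follow from $Y_1\succeq Y_2$.

\textbf{Converse:} Take $\rho$, $a$ and $U$ from Lemma \ref{key} with $Y=Y_2$, and put
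\[
b=\tfrac1nH(Y_2^n|M_{\ge2},S^n),\qquad c=\tfrac1nH(Y_1^n|M_{\ge2},S^n).
\]
Up to $\epsilon_n$, Fano's inequality gives
\begin{equation}\label{fano}
R_3\le\rho,\quad R_2\le a-b,\quad R_2+R_3\le H(Y_2|S)-b,\quad R_1\le c-H(Y_1|X,S).
\end{equation}
Define
\[
V_i=(M_{\ge2},S^{\setminus i},Y_3^{i-1},Y_{2,i+1}^n),\qquad V=(Q,V_Q,U).
\]
For every $\theta$, the variable $U^\theta$ is obtained from $(Q,V_Q)$ using independent coins. So including $U$ in $V$ does not change $H(Y_k|V,S)$. We claim that
\begin{equation}\label{link}
b\ge H(Y_2|V,S),\qquad c-b\le H(Y_1|V,S)-H(Y_2|V,S).
\end{equation}

Let $F_i=(M_{\ge2},S^n,Y_{2,i+1}^n)$. Then $nb=\sum_iH(Y_{2i}|F_i)$, and conditioning further on $Y_3^{i-1}$ proves the first inequality. For the second, (\ref{tel}) gives
\[
n(c-b)=\sum_{i=1}^n\big[H(Y_{1i}|F_i,Y_1^{i-1})-H(Y_{2i}|F_i,Y_1^{i-1})\big].
\]
It suffices to show that no term decreases when $Y_1^{i-1}$ is replaced by $Y_3^{i-1}$.
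\begin{itemize}
\item If $Y_2$ is a degraded version of $Y_1$, take it to be a function of $Y_1$. The $i$th term is then $H(Y_{1i}|Y_{2i},F_i,Y_1^{i-1})$. Apply Lemma \ref{replace} with $Y_1\succeq Y_3$ and $\mathcal I=\{1,\dots,i-1\}$.
\item If $Y_3$ is a degraded version of $Y_1$, take it to be a function of $Y_1$. The replacement changes the $i$th term by
\[
I(Y_1^{i-1};Y_{1i}|F_i,Y_3^{i-1})-I(Y_1^{i-1};Y_{2i}|F_i,Y_3^{i-1}).
\]
This is nonnegative by Lemma \ref{replace} with $Y_1\succeq Y_2$ and $\mathcal I=\{i\}$.
\end{itemize}
This proves (\ref{link}). From (\ref{both}) and (\ref{fano}), we get $R_3\le G(U)+\epsilon_n$ and
\begin{align*}
R_2+R_3&\le\min\{G(U)+H(Y_2|U,S),\,H(Y_2|S)\}-b+2\epsilon_n\\
&=L+H(Y_2|V,S)-b+2\epsilon_n .
\end{align*}
The first part of (\ref{link}) now gives the second line of (\ref{main}). Adding the bound on $R_1$ and using the second part gives the third line. All three lines hold up to $3\epsilon_n$, and their right sides are nonnegative because $G(U)\ge\rho\ge0$. Hence the triple with entries $\max\{R_k-3\epsilon_n,0\}$ satisfies (\ref{main}).

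Finally apply the support lemma \cite{ek}. First reduce $U$, preserving $p(x,s)$, $H(S|U)-H(Y_3|U)$, $H(Y_2|U,S)$, $H(Y_2|V,S)$ and $H(Y_1|V,S)$. Then reduce $V$ for each $u$, preserving $p(x,s|u)$ and the last two quantities. This gives the stated alphabet sizes. The region is therefore compact, and we may let $n\to\infty$.
\end{IEEEproof}

\section{Multilevel Broadcast Channel with an Uninformed Third Receiver}
In the MBC, $Y_2$ is a degraded version of $Y_1$. A message of rate $R_0$ goes to all receivers, and a message of rate $R_1$ goes to receiver 1. This is Definition 1 with $R_2=0$ and $R_3=R_0$.

\subsection{Capacity theorem when receiver 1 is less noisy than receiver 3}
\begin{theorem}
For an MBC with $Y_1\succeq Y_3$ and non-causal SI at the transmitter and at receivers 1 and 2, the capacity region is the union over $p(u,x|s)$ of the nonnegative pairs with
\begin{equation}\label{mbc}
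R_0\le\min\{I(U;Y_2|S),\ I(U;Y_3)-I(U;S)\},\qquad R_1\le I(X;Y_1|U,S).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Achievability is the case $V=U$ of Theorem 1. For the converse, write
\[
I_1(U)=I(X;Y_1|U,S),\qquad I_2(U)=I(U;Y_2|S).
\]
Since $Y_1\succeq Y_2$, refining an auxiliary cannot increase $I_1+I_2$. Theorem 1 provides $U$ and $V$ with
\[
R_0\le\min\{G(U),I_2(V)\},\qquad R_0+R_1\le\min\{I_1(V)+I_2(V),\ I_1(U)+G(U)\}.
\]

By the functional representation lemma \cite{ek}, write $V$ as a function of $(\Omega,U,S)$, where $\Omega$ is independent of $(U,S)$ and $\Omega\to(V,S)\to X$ is a Markov chain. Then $V'=(U,\Omega)$ has the same $I_1$ and $I_2$ as $V$, and
\[
G(V')=G(U)+I(\Omega;Y_3|U)\ge R_0 .
\]
The constant auxiliary, $U$ and $V'$ all satisfy $I_1+I_2\ge R_0+R_1$. Choosing among them with an independent coin, included in the auxiliary, averages $G$, $I_1$ and $I_2$.

Let $\bar U$ be $U$ with probability $\lambda=R_0/G(U)$ and constant otherwise, where $\lambda=0$ if $R_0=0$. Then $G(\bar U)=R_0$ and
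\[
I_1(\bar U)\ge\lambda(R_0+R_1-G(U))+(1-\lambda)(R_0+R_1)=R_1 .
\]
If $I_2(\bar U)\ge R_0$, we are done. Otherwise mix $\bar U$ with $V'$ so that $I_2=R_0$. The mixture has $G\ge R_0$ and $I_1+I_2\ge R_0+R_1$, and so satisfies (\ref{mbc}).
\end{IEEEproof}

\subsection{Degradedness cannot be weakened to the less noisy order}
\begin{theorem}
There is a finite-alphabet BC with $Y_1\succeq Y_2$ and $Y_1\succeq Y_3$ whose capacity region, with receiver 3 uninformed, contains a triple $(R_1,0,R_3)$ outside the region (\ref{main}). In particular, the pair $(R_0,R_1)=(R_3,R_1)$ lies outside the region (\ref{mbc}).
\end{theorem}

\textbf{Remark 1:} If receiver 3 is informed, then (\ref{mbc}), with $G(U)=I(U;Y_3|S)$, is the capacity region whenever $Y_1\succeq Y_2$ and $Y_1\succeq Y_3$. The converse follows from Lemma \ref{replace} with $U_i=(M_0,S^{\setminus i},Y_1^{i-1})$. So the failure in Theorem 3 is caused by withholding the SI from one receiver.

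\begin{IEEEproof}
We first build a channel on which a bound on $I_1+I_2+\mu G$ holds for one letter but fails for two. We then add one input bit to make the two common-message rates equal.

\textbf{Step 1: convex functions at separate scales.} Let $N=1024$ and $r_s=2^{-s}$ for $1\le s\le N$. For each $s$ there is an even continuous function $\phi_s>0$ on $[-1,1]$ with
\begin{equation}\label{phi}
\phi_s>4\ \text{ on }[0,r_s/64],\qquad \int_0^{r_s}\phi_s<r_s/8,\qquad \int_0^{2r_s}\phi_s>2 .
\end{equation}
These conditions, including positivity, survive small uniform perturbations. The functions $r^2/(1-r^2x^2)$, $0<r<1$, span a dense subspace of the even continuous functions. Indeed, expanding in $r^2$ and letting $r\to0$ puts $1,x^2,x^4,\dots$ successively in their closed span. So we may take each $\phi_s$ to be a finite linear combination of them.

Multiply all coefficients by a sufficiently small $\gamma\in(0,1]$. Use the positive coefficients as the weights of one mixture of BSCs, and the absolute values of the negative ones as the weights of another. Give the remaining weight to bias $0$, and reveal the chosen BSC in the output. This gives channels $W_{1s},W_{2s}$ with
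\[
D_{W_{1s}}-D_{W_{2s}}=\gamma g_s,\qquad g_s''=\phi_s,\qquad g_s(0)=g_s'(0)=0 .
\]
Each $g_s$ is even and convex, and (\ref{phi}) gives
\begin{equation}\label{small}
g_s(r_s)\le r_s^2/8 .
\end{equation}

Nevertheless, every pair $(S,\xi)$ with $|\xi|\le1$ and $\max_s\Pr(S=s)\le2/N$ satisfies
\begin{equation}\label{large}
Eg_S(\xi)\ge(E|\xi|)^2 .
\end{equation}
To prove this, put $\ell=2E|\xi|\le2$. By (\ref{phi}), $g_s'(y)\ge\min\{4y,r_s/16\}$ for $y\ge0$, and $g_s'(y)\ge2$ for $y\ge2r_s$. Integrating $\ell-g_s'$ gives
\[
\ell|x|-g_s(x)\le\begin{cases}\ell^2/8,&r_s\ge16\ell,\\ 2\ell r_s,&r_s<16\ell.\end{cases}
\]
The numbers $r_s$ below $16\ell$ sum to at most $32\ell$. Hence
\[
\ell^2/2-Eg_S(\xi)\le\ell^2/8+(2/N)\,64\ell^2=\ell^2/4,
\]
which is (\ref{large}).

\textbf{Step 2: the basic channel.} Put $\eta=4^{-N}/2$, $\delta=\gamma\eta/4$ and $\mu=\delta\gamma/\eta\in(0,1)$. The state is uniform on $\{1,\dots,N\}$. The input is $X=(t,\tau)\in\{\pm1\}\times\{1,\dots,N\}$. For $k=1,2$, the output $Y_k$ consists of $\tau$ and one of the following, labelled by its kind:
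\begin{itemize}
\item with probability $\eta/r_\tau^2$, the output of a BSC of bias $r_\tau$ with input $t$;
\item with probability $\delta$, the output of $W_{ks}$ with input $t$;
\item otherwise, an erasure.
\end{itemize}
The output $Y_3$ is that of a BSC of bias $\sqrt\eta$ with input $t$.

For fixed $s$ and $\tau$, the first channel is less noisy than the second because $g_s$ is convex. The second is less noisy than the third because $\eta/(1-r_\tau^2x^2)\ge\eta/(1-\eta x^2)$. Since $Y_1$ and $Y_2$ contain $\tau$, the chain rule gives $Y_1\succeq Y_2\succeq Y_3$.

Let $p^*$ be the input law under which $t$, $\tau$ and $S$ are independent, $t$ is uniform, and $p^*(\tau)\propto\exp(\eta\,d(r_\tau)/r_\tau^2)$. Let $q_{ks}$ be the resulting law of $Y_k$ in state $s$. Then
\[
D(p_{Y_1|x,s}\|q_{1s})=-\log p^*(\tau)+\eta\,d(r_\tau)/r_\tau^2+\delta D_{W_{1s}}(1)
\]
does not depend on $x$. Denote its average over $s$ by $C$.

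\textbf{Step 3: one letter.} We show that every $p(u,x|s)$ satisfies
\begin{equation}\label{one}
\Phi(U):=I_1(U)+I_2(U)+\mu G(U)\le C .
\end{equation}
Let $\xi=E[t|U,S,\tau]$. Then
\begin{align*}
I_1(U)+I_2(U)&\le C-ED(p_{Y_1|U,S}\|q_{1S})+ED(p_{Y_2|U,S}\|q_{2S})\\
&=C-\mu\eta\,Eg_S(\xi).
\end{align*}
Also $I(U;Y_3)\le E\,d(\sqrt\eta\,E[t|U])\le\eta E[(E[\xi|U])^2]$. So it suffices to show, for each $u$, that
\[
\eta\,(E[\xi|U=u])^2\le\eta E[g_S(\xi)|U=u]+D(p_{S|u}\|p_S).
\]
If $\max_sp(s|u)\le2/N$, this follows from (\ref{large}). Otherwise Pinsker's inequality gives $D(p_{S|u}\|p_S)\ge2/N^2\ge\eta$.

\textbf{Step 4: two letters.} Consider two channel uses $a,b$. Define an input law $p^1$, conditional on $(s_a,s_b)$, by
\[
t_a=t_b\ \text{uniform},\qquad \tau_a=s_b,\qquad \tau_b=s_a .
\]
Let $U\in\{0,1\}$ be independent of the states, with $\Pr(U=1)=\varepsilon$. Use $p^1$ when $U=1$ and $(p^*\times p^*-\varepsilon p^1)/(1-\varepsilon)$ when $U=0$. The latter is a probability law for small $\varepsilon$, and the average input law is $p^*\times p^*$.

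Let $\Delta_k$ be the divergence of the law of $(Y_{ka},Y_{kb})$ under $p^1$ from its law under $p^*\times p^*$. For $k=1,2$ it is conditioned on the states, and for $k=3$ it is not. The event $U=0$ contributes $O(\varepsilon^2)$ to each mutual information between $U$ and an output. So the two-letter version of $\Phi$ is
\[
\Phi^{(2)}(U)=2C+\varepsilon(\mu\Delta_3+\Delta_2-\Delta_1)+O(\varepsilon^2).
\]
Under $p^1$, the two outputs of receiver 3 are uniform signs with correlation $\eta$. Thus $\mu\Delta_3=\mu d(\eta)\ge\delta\gamma\eta/2$.

For $k=1,2$ and fixed states, the divergence is $-\log p^*(\tau_a)p^*(\tau_b)$ plus the mutual information between the two outputs. Split this information according to the kinds of the two observations. The constant term and the term with two BSC observations are the same for $k=1$ and $k=2$. A BSC observation at $a$ together with a $W$ observation at $b$ contributes
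\[
\frac{\eta}{r_{s_b}^2}\,\delta\,\gamma g_{s_b}(r_{s_b})\le\delta\gamma\eta/8
\]
to $\Delta_1-\Delta_2$, by (\ref{small}). The same bound holds with $a$ and $b$ exchanged. Two $W$ observations contribute at most $\delta^2\log2$, and erasures contribute nothing. Therefore
\[
\Delta_1-\Delta_2\le\delta\gamma\eta/4+\delta^2\log2<\delta\gamma\eta/2 .
\]
Hence $\Phi^{(2)}(U)>2C$ for all sufficiently small $\varepsilon>0$.

\textbf{Step 5: equal common rates.} Add a bit $B$ to the input. Receivers 1 and 3 see $B$, and receiver 2 sees it through an independent erasure channel with erasure probability $\mu$. Mark quantities of this new channel with a hat. Conditioning on $B$ shows that $\hat Y_1\succeq\hat Y_2$ and $\hat Y_1\succeq\hat Y_3$. For any one-letter auxiliary $U$, put $U'=(U,B)$. The chain rule gives
\begin{align*}
\hat I_1(U)&=H(B|U,S)+I_1(U'),\\
\hat I_2(U)&\le(1-\mu)I(U,S;B)+I_2(U'),\\
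\hat G(U)&\le I(U,S;B)+G(U').
\end{align*}
By (\ref{one}), $\hat\Phi(U)\le C+\log2$. In (\ref{main}), the sum rate is at most $\hat I_1(V)+\hat I_2(V)\le\hat I_1(U)+\hat I_2(U)$. So every point of (\ref{main}) satisfies
\begin{equation}\label{plane}
R_1+R_2+(1+\mu)R_3\le C+\log2 .
\end{equation}

Now take the two-letter $U$ of Step 4, and let $I_1,I_2,G$ denote its two-letter values. By (\ref{G}) and Lemma \ref{replace}, $0\le G\le I_2$, and $I_2=O(\varepsilon)$. Let $B_a,B_b$ be independent uniform bits. Append them to $U$ according to an independent coin of probability
\[
\lambda=\frac{I_2-G}{2\mu\log2},
\]
which lies in $[0,1]$ for small $\varepsilon$. The new values are
\[
\hat I_1=I_1+2(1-\lambda)\log2,\qquad \hat G=G+2\lambda\log2=I_2+2\lambda(1-\mu)\log2=\hat I_2 .
\]
Apply Lemma \ref{code} to pairs of channel uses, with this auxiliary as both $U_2$ and $U_3$. The conditions for receiver 1 hold by Lemma \ref{replace}. So $(R_1,R_2,R_3)=(\hat I_1/2,0,\hat G/2)$ is in the capacity region. It satisfies
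\[
R_1+(1+\mu)R_3=\tfrac12\Phi^{(2)}(U)+\log2>C+\log2,
\]
which violates (\ref{plane}).
\end{IEEEproof}

\section{Less Noisy Broadcast Channel with an Uninformed Weakest Receiver}
Now let $Y_1\succeq\dots\succeq Y_J$. Say that the chain has a \emph{degraded head and an interleaved tail} if there are an index $1\le m<J$ and virtual outputs $T_m,\dots,T_{J-1}$, given by channels $p(t_k|x,s)$, such that:
\begin{itemize}
\item $Y_{k+1}$ is a degraded version of $Y_k$ for $k<m$;
\item $Y_k\succeq T_k\succeq Y_{k+1}$ for $m\le k<J$;
\item $T_{k+1}$ is a degraded version of $T_k$ for $m\le k<J-1$.
\end{itemize}
Without SI, the case $m=1$ is the interleavable class of \cite{nw}.

\begin{theorem}
Suppose that the chain has a degraded head and an interleaved tail, with non-causal SI at the transmitter and at receivers $1,\dots,J-1$. Suppose also that either (a) $T_{J-1}=Y_J$, or (b) receiver $J$ is informed. Then the capacity region is the closure of the set of nonnegative vectors with
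\begin{equation}\label{chain}
R_J\le G(U_J),\qquad R_k\le I(U_k;Y_k|U_{k+1},S)\quad(k<J)
\end{equation}
for some nested $U_1,\dots,U_J$. The same holds if receiver $k$ need only decode $M_k$.
\end{theorem}

\textbf{Corollary 4.1:} For the $3$-receiver less noisy BC of \cite{bh} with receiver 3 uninformed, the capacity region is the closure of the union of
\[
R_1\le I(X;Y_1|U,V,S),\qquad R_2\le I(V;Y_2|U,S),\qquad R_3\le I(U;Y_3)-I(U;S),
\]
provided that some receiver is a degraded version of a stronger one. If $Y_2$ is a degraded version of $Y_1$, take $m=2$. If $Y_3$ is a degraded version of $Y_j$, $j\in\{1,2\}$, take $m=1$ and $T_1=Y_j$.

In particular, it suffices that any one output is a function of $(X,S)$. To see this, apply Definition 2 with $U=X$ uniform on two inputs. If $Y_1$ or $Y_2$ is deterministic, inputs with the same output induce the same law at the next receiver. If $Y_3$ is deterministic, inputs with different outputs have disjoint supports at receiver 2.

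\textbf{Corollary 4.2:} For any $J$, (\ref{chain}) is the capacity region if $Y_{k+1}$ is a degraded version of $Y_k$ for all but at most one $k$. Take $m$ to be that $k$ (any $k$ if there is none), and $T_j=Y_{j+1}$. If receiver $J$ is informed, or there is no SI, the link $k=J-1$ may be a second exception. In that case take $T_{J-1}=Y_{J-1}$.

\begin{IEEEproof}[Proof of Theorem 4]
Let $\rho_k$ be the right sides in (\ref{chain}). By the less noisy order and (\ref{G}),
\begin{equation}\label{merge}
\rho_k+\dots+\rho_l\le I(U_k;Y_k|U_{l+1},S),\qquad k<J,\quad k\le l\le J .
\end{equation}

\textbf{Achievability:} This follows from (\ref{merge}) and Lemma \ref{code}.

\textbf{Converse:} Assume that $Y_{k+1}$ is a function of $Y_k$ for $k<m$, and that each $T_{k+1}$ is a function of $T_k$. Define
\[
U_{k+1,i}=\begin{cases}(M_{\ge k+1},S^{\setminus i},T_m^{i-1},Y_{k+1,i+1}^n),&1\le k<m,\\ (M_{\ge k+1},S^{\setminus i},T_k^{i-1}),&m\le k<J.\end{cases}
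\]
In case (a), delete $S^{i-1}$ from $U_{Ji}$. The variables $U_k=(Q,U_{kQ})$ for $k\ge2$ and $U_1=(X,U_2)$ are nested. Put
\begin{align*}
a_k&=\tfrac1nH(Y_k^n|M_{\ge k+1},S^n),&a_k'&=H(Y_k|U_{k+1},S),\\
b_k&=\tfrac1nH(Y_k^n|M_{\ge k},S^n),&b_k'&=H(Y_k|U_k,S).
\end{align*}
Fano's inequality for $M_k$ alone gives $R_k\le a_k-b_k+\epsilon_n$. Memorylessness gives $b_1=b_1'$.

For $k<m$ we have $Y_k\succeq T_m$. The proof of (\ref{link}), with $(Y_k,Y_{k+1},T_m)$ in place of $(Y_1,Y_2,Y_3)$, gives
\begin{equation}\label{links}
b_{k+1}\ge b_{k+1}',\qquad a_k-b_{k+1}\le a_k'-b_{k+1}' .
\end{equation}
For $k\ge m$, expand the entropies forward in time and apply Lemma \ref{replace}. The relation $Y_k\succeq T_k$ gives $a_k\le a_k'$. The relation $T_k\succeq Y_{k+1}$ gives $b_{k+1}\ge b'_{k+1}$, except for $k=J-1$ in case (a). Thus (\ref{links}) holds for all $k\le J-2$, and for every $k<J$,
\[
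\sum_{j=k}^{J-1}(a_j-b_j)=a_{J-1}+\sum_{j=k}^{J-2}(a_j-b_{j+1})-b_k\le\sum_{j=k}^{J-1}(a_j'-b_j')=\sum_{j=k}^{J-1}\rho_j .
\]
In case (a), (\ref{theta}) with $\theta=0$ gives $\rho_J\ge\frac1nI(M_J;Y_J^n)$. In case (b), $\rho_J=a_J'-b_J'\ge a_J-b_J$. In both cases $\rho_J\ge0$, and
\[
\sum_{j\ge k}R_j\le\sum_{j\ge k}\rho_j+J\epsilon_n\qquad(1\le k\le J).
\]

To pass to individual rates, fix weights $w_k\ge0$ and let $\bar w_k=\max_{j\le k}w_j$. Summation by parts gives
\[
\sum_kw_kR_k\le\sum_k\bar w_kR_k\le\sum_k\bar w_k\rho_k+J\bar w_J\epsilon_n .
\]
On each maximal interval $[k,l]$ where $\bar w$ is constant, we have $w_k=\bar w_k$. Replace $U_{k+1},\dots,U_l$ by $U_{l+1}$ on each such interval. By (\ref{merge}), this gives a point of (\ref{chain}) whose $w$-weighted sum is at least $\sum_k\bar w_k\rho_k$. The region (\ref{chain}) is closed under decreasing rates, and it is convex because a time-sharing variable can be included in $U_J$. Its closure is therefore determined by nonnegative weights, which completes the proof.
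\end{IEEEproof}

\textbf{Remark 2:} Without SI, Theorem 4 covers channels that are not interleavable. Let $Y_1,\dots,Y_4$ be BSCs with biases $1,1,2/3,1/2$, whose outputs are kept with probabilities $0.26,1/4,9/16,1$ and erased otherwise. Their functions $D''$ are
\[
\frac{0.26}{1-x^2}\ge\frac{1/4}{1-x^2}\ge\frac{1/4}{1-4x^2/9}\ge\frac{1/4}{1-x^2/4}.
\]
The first link is degraded, so Corollary 4.2 applies.

Suppose that $T_1,T_2,T_3$ interleave this chain with $m=1$, and let $\beta_k$ be their posterior means. Evaluating at $x=0$ gives $E\beta_2^2=E\beta_3^2=1/4$. Since $\beta_3=E[\beta_2|T_3]$, we get $\beta_2=\beta_3$, and hence $D_{T_2}=D_{T_3}=D_{Y_3}$. This function determines all moments of $\beta_2$, so $E|\beta_2|=3/8$. On the other hand, $(1-|x|)D_{T_1}''(x)\to\Pr(\beta_1=\mp1)$ as $x\to\pm1$. So $T_1\succeq Y_2$ forces $\Pr(|\beta_1|=1)\ge1/4$, while $Y_1\succeq T_1$ forces $E\beta_1^2\le0.26$. Then $E|\beta_1|\le1/4+\sqrt{0.01}<3/8$, which contradicts $\beta_2=E[\beta_1|T_2]$.

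\textbf{Remark 3:} The SI cannot be withheld from a stronger receiver in the same way. Let $S$ be uniform on $\{1,\dots,N\}$ with $N\ge3$, and let $Y_2=Y_3=X\in\{\pm1\}$. Let $Y_1\in\{\pm1\}^N$ have $X$ in position $S$ and independent uniform signs elsewhere. In each state the three outputs are equivalent, and a uniform $U=X$ independent of $S$ gives $G(U)=\log2$. Bounding divergence from the uniform law by $\chi^2$, and then using Fano's inequality, gives for every $U$
\[
I(U;Y_1)\le E\sum_sp(s|U)^2\le E\max_sp(s|U)\le\frac{I(U;S)+\log2}{\log N}.
\]
By \cite{gp}, an uninformed receiver 1 decodes at rate at most $\log2/\log N$. So the region in \cite[Theorem 3]{bh}, stated for degraded message sets with no informed receiver, needs a hypothesis beyond the state-by-state order.

\section{Conclusion}
We studied BCs with non-causal SI in which only the last receiver is uninformed. For three receivers, we found the capacity region when receiver 1 is less noisy than the other two and one of them is a degraded version of it. A two-letter code shows that this degradedness assumption cannot be removed. We also solved less noisy chains with three receivers and a degraded pair, and with any number of receivers and at most one non-degraded link. The bit added in Step 5 of the counterexample destroys the order between receivers 2 and 3, so the $3$-receiver chain with no degraded pair remains open. The MBC with an arbitrary uninformed third receiver also remains open.

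\end{document}
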